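# When Can MMCE Vanish on Both the Training and the Test Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

Trainable calibration measures such as MMCE are minimized on the training set in order to calibrate the model on test data. We ask whether these two goals are compatible. For logistic classifiers on two Gaussian classes with signal-to-noise ratio $s$, dimension $d$ and $n$ examples, we find a sharp threshold. Some learning algorithm is calibrated on both at better than chance accuracy if and only if, asymptotically, $n/d>(1-s)_+^2/(4s^2)$. Below the threshold we determine the least overconfidence that training-set calibration forces, and we prove that MMCE training is overconfident for every penalty weight. For weak signals, calibration on both raises the sample requirement from order $d/s$ to order $d/s^2$. Upweighting the misclassified examples inside MMCE, originally an empirical adjustment, removes the threshold. With the right weight, the weak-signal cost falls to exactly $\frac{\pi}{2}\log 2\approx1.089$ times the unconstrained sample size.

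## 1. Introduction

Guo et al. (2017) reported that accurate neural networks are often overconfident. Kumar, Sarawagi and Jain (2018) responded by adding a kernel measure of calibration error, MMCE, to the training loss. Their plain penalty helped only a little. On IMDB it lowered the expected calibration error (ECE) from 4.9% to 3.6%. They observed that mistakes are rarer in training than at test time, gave mistakes more weight inside MMCE, and reached 0.4%.

This raises a question about the premise of the method. The penalty is computed on the training set, while the goal concerns test data. **Can a learned classifier be calibrated on both?** The true conditional probability is calibrated on both, but a learned classifier depends on its sample. Particular estimators are known to be overconfident in high dimension (Bai et al., 2021). That leaves room for a better objective, kernel or optimizer.

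We answer the question for all learning algorithms at once, for logistic classifiers in the standard two-class Gaussian model. Below an explicit sample size, every learner calibrated on both has chance accuracy. Above it, a polynomial-time learner succeeds (Theorem 1). Below the threshold, training-set calibration forces a minimum test temperature, which we compute exactly (Theorem 2). In the same range the MMCE objective is overconfident however its penalty weight is tuned (Theorem 3). Finally, we show that reweighting by correctness removes the obstruction, and we find its exact remaining cost for weak signals (Theorem 4).

For example, take a task with Bayes accuracy 62.4% and twenty examples per dimension. A classifier calibrated on test data can reach 60.2%. If its MMCE must also vanish on the training set, the best possible accuracy is 50%.

## 2. Problem Setup

Fix $s,\kappa>0$ and let $n,d\to\infty$ with $d/n\to\kappa$. The class mean $\mu\sim N(0,\frac sdI_d)$ has an unknown direction, and $|\mu|^2\to s$. Given $\mu$, an example has a uniform label $y\in\{\pm1\}$ and features $x\sim N(y\mu,I_d)$. The classifier with parameter $\theta\ne0$ is the logistic model
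$$N_\theta(y\mid x)=\tfrac12\big(1+\tanh(y\langle\theta,x\rangle)\big).$$
A *learner* is any measurable, possibly randomized, map from $n$ independent examples to a parameter $\hat\theta$. It may depend on $s$ and $\kappa$. Throughout, $G$ is standard normal with density $\varphi$ and distribution function $\Phi$, and
$$R=\sqrt{s+\kappa},\qquad \rho=\frac{s}{s+\kappa}.$$

Write $\theta=bw$ with $b>0$ and $|w|=1$. An example has *margin* $t=y\langle w,x\rangle$, confidence $r=\frac12(1+\tanh(b|t|))$ and correctness $c\in\{0,1\}$, with ties broken arbitrarily. We put $\tilde c=2c-1$, so that $t=\tilde c|t|$.

Let $k$ be a continuous universal kernel on $[0,1]$ with RKHS $\mathcal H$, for example the Laplacian kernel. For a law $P$ of $(r,c)$ and a weight $\gamma>0$ on mistakes, define
$$\mathrm{MMCE}_\gamma(P)=\big\|E_P\big[(c+\gamma(1-c))\,(c-r)\,k(r,\cdot)\big]\big\|_{\mathcal H}.\tag{1}$$
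The plain MMCE has $\gamma=1$. Up to normalization, the weighted version of Kumar et al. (2018, Eq. 9) takes $\gamma$ to be the odds of the training accuracy. The superscripts "train" and "test" indicate that $P$ comes from the training set or from a fresh example.

The square of (1) is a double integral of a bounded continuous function, so (1) is continuous under weak convergence of $P$. By universality, it vanishes exactly when $(1-r)P(c=1\mid r)=\gamma rP(c=0\mid r)$ almost surely. For $0<b<\infty$ this condition reads
$$E\big[\tilde c\,\big|\,|t|\big]=\tanh(b|t|+\beta),\qquad\beta=\tfrac12\log\gamma.\tag{2}$$
In particular, margins $N(m,v)$ are calibrated ($\gamma=1$) exactly when $b=m/v$.

Test margins are $N(a,1)$ with $a=\langle w,\mu\rangle$, so the test accuracy is $\Phi(a)$. We define the *efficiency* and the *temperature*
$$q(\theta)=a_+^2/s,\qquad T(\theta)=b/a\quad(T=\infty\text{ if }a\le0).$$
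Efficiency 0 means no better than chance, and efficiency 1 means Bayes accuracy. Dividing the logits by $T$ calibrates the model on test data, so $T>1$ means overconfidence.

Our object of study is $q^*_\gamma(s,\kappa)$. It is the supremum of those $q\geq0$ for which some learner satisfies, in probability,
$$\mathrm{MMCE}^{\rm train}_\gamma\to0,\qquad \mathrm{MMCE}^{\rm test}\to0,\qquad q(\hat\theta)\ge q-o_P(1),$$
with $\sup\emptyset=0$. The test requirement is always unweighted.

## 3. The Training Margins of an Arbitrary Learner

We first describe which training margins a learner can produce. Let $\bar x=\frac1n\sum_iy_ix_i$ and $e=\bar x/|\bar x|$. For a unit vector $w$, let $\alpha=\langle w,e\rangle$ and let $\nu_w$ be the empirical law of the training margins. Its mean is $\alpha|\bar x|$. We write $W_2$ for the quadratic Wasserstein distance.

**Lemma 1.** *(i) In probability, $|\bar x|\to R$, and the direction $w$ of any learner satisfies $\langle w,\mu\rangle-\rho\alpha R\to0$.*

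*(ii) Uniformly over unit vectors $w$,*
$$W_2\big(\nu_w,N(\alpha R,1)\big)\le\sqrt{\kappa(1-\alpha^2)}+o_P(1).$$

**Lemma 2.** *Let $\alpha\in(0,1)$ and let $h$ be Lipschitz with*
$$Eh(G)=0,\qquad 0<Eh(G)^2\le\kappa(1-\alpha^2),\qquad Eh'(G)^2<\kappa.$$
*A polynomial-time learner finds a unit vector $w$ such that, in probability, $\langle w,e\rangle\to\alpha$ and $\nu_w$ converges in $W_2$ to the law of $\alpha R+G+h(G)$.*

Lemma 1(ii) and Lemma 2 adapt results of Montanari & Zhou (2022; 2024) to our model. Both lemmas are proved in the supplementary material.

Lemma 1(i) gives the familiar unconstrained benchmark. Every learner has $q\le\rho+o_P(1)$. The choice $\hat\theta=\rho\bar x$ attains this bound and is asymptotically calibrated on test data.

### 3.1. Passing to the limit

Suppose a sequence of events has probabilities that do not tend to zero. Along a subsequence we can pick realizations in these events on which the error terms of Lemma 1 tend to zero. Along a further subsequence, $\alpha$, $b\in[0,\infty]$ and the empirical law of $(t,\tilde c)$ all converge. We call the limit a *profile*.

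The training margins have bounded second moments, so their means converge. Also, $W_2$ is weakly lower semicontinuous. Hence every profile admits a coupling
$$t=M+G+H,\qquad EH=0,\qquad EH^2\le\kappa(1-\alpha^2),\tag{3}$$
where
$$M=\alpha R,\qquad a=\rho M,\qquad (M-a)^2=\kappa(1-\rho)\alpha^2,\qquad q=\rho\alpha_+^2.\tag{4}$$

If $\mathrm{MMCE}^{\rm train}_\gamma\to0$ along the sequence and $0<b<\infty$, then the profile satisfies (2). On the test side,
$$\mathrm{MMCE}^{\rm test}\to0\ \text{ and }\ \max(a,b)>0\quad\Longrightarrow\quad 0<b=a<\infty.\tag{5}$$
Indeed, $b=\infty$ gives limiting confidence 1 with accuracy $\Phi(a)<1$. The case $b=0<a$ gives confidence $\frac12$ with accuracy above $\frac12$. In the remaining case, (2) applied to $N(a,1)$ gives $b=a$.

### 3.2. Why should there be a threshold?

Suppose for a moment that the training margins are Gaussian. For every learner, their mean is $1/\rho$ times the test mean. A single scale $b$ calibrates both laws only if the training variance is also $1/\rho$ times the test variance. The learner must therefore seek out a direction in which its own sample is unusually noisy.

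No direction has sample variance above $(1+\sqrt\kappa)^2+o_P(1)$. This suggests the condition $1/\rho<(1+\sqrt\kappa)^2$. A learner can also make its training margins far from Gaussian, and we show next that doing so does not move the threshold.

## 4. Analyzing Calibration on Training and Test Data

### 4.1. A Sharp Threshold

Define
$$\eta=\frac{\sqrt{1+\kappa/s}-1}{\sqrt\kappa},\qquad\text{so that}\qquad\eta<1\iff\frac1\kappa>\frac{(1-s)_+^2}{4s^2}.$$

**Theorem 1.** *(a) For every $q_0>(1-\eta^2)_+$ there is $\varepsilon>0$ such that every learner satisfies*
$$P\big(q(\hat\theta)\ge q_0,\ \mathrm{MMCE}^{\rm train}\le\varepsilon,\ \mathrm{MMCE}^{\rm test}\le\varepsilon\big)\to0.$$
*(b) If $\eta<1$, a polynomial-time learner makes both errors tend to zero with efficiency tending to $\rho(1-\eta^2)$.*

*Hence $q_1^*>0$ if and only if $\eta<1$. Moreover, if $s\to0$ and $\kappa/s^2\to L\in(0,\infty)$, then $q_1^*\to(1-L/4)_+$.*

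*Proof.* We first show that a profile with $a>0$ and $0<b<\infty$ that is calibrated on the training set satisfies
$$\max(T,1)\,\Big(1+\sqrt{\kappa(1-q)}\Big)^2\ \ge\ 1+\frac\kappa s,\qquad T=\frac ba.\tag{6}$$

Let $F(z)=\sqrt{z\tanh(bz)/b}$. This even function is 1-Lipschitz, because for $u=bz>0$
$$0\le F'(z)=\frac{\tanh u+u\,\mathrm{sech}^2u}{2\sqrt{u\tanh u}}\le\sqrt{\frac{\tanh u}{u}}\le1.$$
Multiply (2) by $|t|$ and take expectations. This gives $M=E[t\tanh(bt)]$, so
$$EF(t)^2=\frac Mb=\frac1{\rho T}.$$
The same identity for the calibrated law $N(a,1)$ gives $E[(a+G)\tanh(a(a+G))]=a$. The quantity $z\tanh(bz)$ increases with $b$, while $z\tanh(bz)/b$ decreases. Therefore
$$EF(a+G)^2\le\max(1,1/T).$$
By (3) and (4),
$$E(t-a-G)^2=(M-a)^2+EH^2\le\kappa(1-\rho\alpha^2)=\kappa(1-q).$$
The triangle inequality in $L^2$ now yields
$$(\rho T)^{-1/2}\le\max(1,T^{-1/2})+\sqrt{\kappa(1-q)}.$$
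Multiplying by $\sqrt T$ and squaring proves (6).

Suppose (a) fails. For each $\varepsilon=1/j$, take a learner that violates it, and a realization of the stated event with $n\ge j$ on which the error terms of Lemma 1 are at most $1/j$. These realizations yield a profile with $q\ge q_0$ along which both calibration errors vanish. By (5), $T=1$. Then (6) gives $\sqrt{1-q}\ge\eta$, contradicting $q\ge q_0$.

For (b), apply Lemma 2 with $h(z)=\sqrt\kappa\,\eta z$ and $\alpha^2=1-\eta^2$. The limiting training margins are $N(M,1/\rho)$ and the limiting test margins are $N(\rho M,1)$. The scale $b=\rho M$ calibrates both, and $q=\rho\alpha^2$.

In the weak-signal limit, $\rho\to1$ and $\eta^2\to L/4$, so the two bounds meet. $\square$

### 4.2. The Overconfidence Forced by Training-Set Calibration

**Theorem 2.** *Suppose $\eta>1$, and let*
$$T_0=\frac{1+\kappa/s}{(1+\sqrt\kappa)^2}>1.$$
*Every learner with $\mathrm{MMCE}^{\rm train}\to0$ and $|\hat\theta|$ bounded away from zero has $T(\hat\theta)\ge T_0-o_P(1)$. The constant $T_0$ cannot be increased.*

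*Proof.* Otherwise there is a profile with $b>0$ and $T<T_0$. It has $a>0$ and $b<\infty$, so it contradicts (6).

For sharpness, fix $\tau\in(0,1)$ and apply Lemma 2 with $h(z)=\sqrt\kappa\,\tau z$ and $\alpha^2=1-\tau^2$. The scale $b=M/(1+\sqrt\kappa\tau)^2$ calibrates the training margins. The temperature is $\rho^{-1}(1+\sqrt\kappa\tau)^{-2}$, which tends to $T_0$ as $\tau\uparrow1$. $\square$

### 4.3. Training with Any Penalty Weight

A finite penalty weight need not drive the training MMCE to zero, so the training objective needs its own argument. Let NLL be the average negative log likelihood on the training set.

**Theorem 3.** *Suppose $\eta\ge1$. There is $\delta>0$, depending only on $s$ and $\kappa$, with the following property. For every kernel $k$ and every $\lambda\ge0$, a learner that minimizes $\mathrm{NLL}+\lambda\,\mathrm{MMCE}^{\rm train}$ to within $o_P(1)$ has $T(\hat\theta)\ge1+\delta$ with probability tending to one.*

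*Proof.* **The case $\kappa>1$.** The vectors $y_ix_i$ are almost surely linearly independent for large $n$. All the values $y_i\langle\theta,x_i\rangle$ can then be made arbitrarily large, so the infimum of the objective is zero and $\mathrm{NLL}(\hat\theta)\to0$. By Jensen's inequality, $\log(1+e^{-2\langle\hat\theta,\bar x\rangle})\le\mathrm{NLL}(\hat\theta)$. Hence $|\hat\theta|\to\infty$ and $T\to\infty$.

**The case $\kappa\le1$.** Put $g(u)=u-\log\cosh u$, so that $\log2-\mathrm{NLL}$ is the training average of $g(bt)$. Put
$$I(v)=Eg(v+\sqrt vG),\qquad V=R^2.$$
By Lemma 1(ii), the classifier $\theta=\bar x$ has limiting training margins $N(R,1)$ and scale $R$. Its penalty tends to zero, and its NLL tends to $\log2-I(V)$.

Suppose $T(\hat\theta)\le1+\delta$ with non-vanishing probability. We obtain a profile with $\alpha\in[0,1]$ and $b=\tau M$ for some $\tau\in[0,(1+\delta)\rho]$. Since the penalty is nonnegative and $g$ is Lipschitz, comparison with $\bar x$ gives
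$$Eg(bt)\ge I(V).\tag{7}$$
The function $g$ is concave and $g'$ is 1-Lipschitz, so $g'(b(M+G))$ has variance at most $b^2$. Using (3) and Cauchy–Schwarz,
$$Eg(bt)\le J(\tau)+\tau^2M^2\sqrt{\kappa(1-\alpha^2)}=:\Psi(\alpha,\tau),\qquad J(\tau)=Eg\big(\tau M(M+G)\big).$$
We show that $\Psi<I(V)$ on $[0,1]\times[0,\rho]$. By compactness, the same then holds on $[0,1]\times[0,(1+\delta)\rho]$ for some $\delta>0$, contradicting (7).

For even $f$, a change of measure gives $Ef(m+G)=e^{-m^2/2}E[f(G)\cosh(mG)]$. For $U=v+\sqrt vG$, equation (2) gives $E\tanh U=E\tanh^2U$ and $EU=E[U\tanh U]$. We also use $\mathrm{sech}\,z\ge e^{-z^2/2}$. For $v\le V$ these facts yield
$$I'(v)=E\big[g'(U)+\tfrac12g''(U)\big]=\tfrac12E\,\mathrm{sech}^2U\ge\tfrac12e^{-V/2}(1+V)^{-1/2}.$$
They also yield $J(1)=I(M^2)$, $J'(1)=0$ and, for $\tau\in[0,1]$,
$$-J''(\tau)\ge M^2e^{-M^2/2}E[G^2\,\mathrm{sech}(MG)]\ge M^2e^{-V/2}(1+V)^{-3/2}.$$
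Since $M^2=\alpha^2V$, for $\tau\le\rho$ we get
$$I(V)-J(\tau)\ \ge\ \Delta:=\frac{Ve^{-V/2}}2\left[\frac{1-\alpha^2}{(1+V)^{1/2}}+\frac{\alpha^2(1-\rho)^2}{(1+V)^{3/2}}\right]>0.$$
By the AM–GM inequality,
$$\Delta\ge V\alpha\sqrt{1-\alpha^2}\,\frac{(1-\rho)e^{-V/2}}{1+V}.$$
The second term of $\Psi$ is at most $\rho^2\sqrt\kappa\,V\alpha\sqrt{1-\alpha^2}$. It therefore suffices to show
$$\frac{\rho^2\sqrt\kappa}{1-\rho}\cdot(1+V)\cdot e^{V/2}<1.$$
The assumption $\eta\ge1$ means $\rho\le(1+\sqrt\kappa)^{-2}$. So the first factor is at most $(1+\sqrt\kappa)^{-2}(2+\sqrt\kappa)^{-1}$. It also means $s\le\sqrt\kappa/(2+\sqrt\kappa)$, which gives $1+V\le(1+\sqrt\kappa)^2$ and $V\le\frac43$. The product is at most $e^{2/3}/2<1$. $\square$

The proof applies to any nonnegative penalty that tends to zero at the comparison classifiers, including binned ECE.

### 4.4. Reweighting Removes the Threshold

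**Theorem 4.** *(a) For all $s,\kappa>0$ there is $\gamma>1$ with $q_\gamma^*>0$.*

*(b) If $s\to0$ and $\kappa/s\to L\in(0,\infty)$, then*
$$\sup_{\gamma>0}q^*_\gamma\ \longrightarrow\ \frac1{1+\Lambda L},\qquad\Lambda=\frac\pi2\log2 .$$
*The lower bounds in both parts come from polynomial-time learners for which*
$$\gamma=\frac{\text{odds of the limiting training accuracy}}{\text{odds of the limiting test accuracy}}.\tag{8}$$

In the regime of (b), the unconstrained optimum tends to $1/(1+L)$, while $q_1^*=0$ for all small $s$.

*Proof.* **Step 1: an auxiliary function.** Let $\omega(z)=\Phi(-|z|)/\varphi(z)$. It is even, bounded and 1-Lipschitz, and it solves $z\omega-\omega'=\mathrm{sign}(z)$.

Let $\omega_j$ be its coefficients in the orthonormal Hermite basis. By the differential equation, the coefficient of the sign function in degree $j+1$ is $\sqrt{j+1}\,\omega_j$. Sheppard's formula for the correlation of Gaussian signs then reads
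$$\sum_{j\ge0}(j+1)\,\omega_j^2\,u^{j+1}=\frac2\pi\arcsin u .$$
Divide by $u$ and integrate over $[0,1]$ to get $E\omega(G)^2=\log2$. Setting $u=1$ gives $E\omega(G)^2+E\omega'(G)^2=1$. Direct integration gives $E\omega(G)=\sqrt{2/\pi}$. Thus
$$\tfrac\pi2\mathrm{Var}\,\omega(G)=\Lambda-1,\qquad\tfrac\pi2E\omega'(G)^2=\tfrac\pi2-\Lambda<\tfrac12.\tag{9}$$

**Step 2: the construction.** Given $\alpha\in(0,1)$, define $M$ and $a$ by (4), and let
$$\epsilon=\frac{M-a}{\varphi(a)},\qquad p_+=1+\epsilon\Phi(-a),\qquad p_-=1-\epsilon\Phi(a).$$
Assume $a\le1$ and $\epsilon\le\frac1{10}$. Let $\nu$ have density $p_+\varphi(t-a)$ for $t>0$ and $p_-\varphi(t-a)$ for $t<0$. This is a probability law with mean $a+\epsilon\varphi(a)=M$. It satisfies (2) with $b=a$ and $\gamma=p_+/p_-$, which is the ratio (8). The scale $b=a$ also calibrates the test margins. It remains to realize $\nu$ through Lemma 2.

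Let $S$ be the increasing map with $a+S(G)\sim\nu$, and put $h(z)=S(z)-z-(M-a)$. Then $Eh(G)=0$ and $M+G+h(G)\sim\nu$. The map $S$ is given by
$$\Phi(z)=p_-\Phi(S(z))\ \text{ where }S(z)<-a,\qquad\Phi(-z)=p_+\Phi(-S(z))\ \text{ where }S(z)>-a.\tag{10}$$
Each equation has the form $\Phi(z_1)=p\,\Phi(z_2)$ with $z_2\le1$ and $|p-1|\le\epsilon$. This implies $z_1\le2$. Differentiating gives $S'=\ell(z_1)/\ell(z_2)$, where $\ell=\varphi/\Phi$.

The derivative of $\log\ell$ with respect to $\log\Phi$ is $-1-z/\ell(z)$. It is bounded on $(-\infty,2]$, because $\ell(z)\sim|z|$ at $-\infty$. Hence $|\log S'|$ is at most a constant times $|\log p|$. For an absolute constant $C$, we conclude that
$$|h'|\le C\epsilon,\qquad |h(z)|\le C\epsilon(1+|z|).\tag{11}$$
For fixed $s$ and $\kappa$, both $a$ and $\epsilon$ tend to zero as $\alpha\downarrow0$. So Lemma 2 applies for small $\alpha$, which proves (a).

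**Step 3: the lower bound in (b).** Fix $\alpha$ and let $s\to0$. Then $a,\epsilon\to0$ and $\epsilon\sim\sqrt{2\pi}(M-a)$. For each $z\neq0$, expanding (10) at $p_\pm=1$ gives
$$\frac{S(z)-z}{\epsilon}\to\frac{\omega(z)}2,\qquad\frac{h'(z)}{\epsilon}\to\frac{\omega'(z)}2.$$
By (11), dominated convergence applies. Using (4), (9) and $1-\rho\to L/(1+L)$,
$$\frac{Eh(G)^2}\kappa\to(\Lambda-1)\frac{\alpha^2L}{1+L},\qquad\limsup\frac{Eh'(G)^2}\kappa<\frac12 .$$
Lemma 2 therefore applies for small $s$ whenever the following inequality is strict:
$$(\Lambda-1)\frac{\alpha^2L}{1+L}\le1-\alpha^2.\tag{12}$$
The limiting efficiency is $\alpha^2/(1+L)$, and (12) says exactly that this is at most $1/(1+\Lambda L)$.

**Step 4: the upper bound in (b).** Let $\gamma$ depend arbitrarily on $s$. By Section 3.1, every $q\in(0,q_\gamma^*)$ yields a profile that satisfies (2), with $b=a>0$ and $\rho\alpha^2\ge q$. Take such profiles along $s\to0$, with $\alpha$ converging. It suffices to prove (12) for the limit of $\alpha$.

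By (3), $\|t-G\|_2=O(\sqrt s)$, so $t^2$ is uniformly integrable. For odd $f$, (2) gives
$$Ef(t)=E\big[f(|t|)\tanh(a|t|+\beta)\big].$$
With $f(t)=t$ this implies $|\tanh\beta|\,E|t|\le M+aEt^2$, and so $\beta=O(\sqrt s)$.

Now use $|\tanh u-u|\le|u|\min(1,u^2)$, uniform integrability and Gaussian integration by parts. For every fixed odd Lipschitz $f$,
$$\begin{aligned}Ef(t)&=aE[Gf(G)]+\beta E[\mathrm{sign}(G)f(G)]+o(\sqrt s)\\&=aEf'(G)+\beta E[\omega(G)f'(G)]+o(\sqrt s).\end{aligned}$$
The choice $f(t)=t$ gives $\beta=\sqrt{\pi/2}\,(M-a)+o(\sqrt s)$.

The odd function with $f'=\omega-E\omega(G)$ gives $Ef(t)=\beta\,\mathrm{Var}\,\omega(G)+o(\sqrt s)$. For this same $f$, the derivative $f'$ is Lipschitz and $Ef(G)=Ef'(G)=0$. Taylor's formula and (3) therefore give
$$Ef(t)=E[f'(G)H]+O(s)\le\sqrt{\mathrm{Var}\,\omega(G)}\,\sqrt{\kappa(1-\alpha^2)}+O(s).$$
Combining these estimates with (9),
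$$\sqrt{\Lambda-1}\,(M-a)\le\sqrt{\kappa(1-\alpha^2)}+o(\sqrt s).$$
Divide by $\sqrt\kappa$ and use (4) to obtain (12). $\square$

The weight (8) rebalances the training accuracy to the test accuracy, whereas the weight of Kumar et al. rebalances it to one half. With two classes, their weighted measure vanishes only if $E[1-r\mid c=1]=E[r\mid c=0]$, which forces $r\equiv\frac12$. Theorem 4 thus supports the form of their correction, with a different weight.

## 5. Related Work

Carrell et al. (2022) split test calibration error into a training term and a generalization gap. They found empirically that networks are often calibrated on their training sets. Wald et al. (2021) use MMCE to impose calibration on several domains at once. In our problem, one of the two domains is the learner's own sample.

The closest theory concerns calibration in proportional dimension. Bai et al. (2021) prove that unregularized logistic regression is overconfident when $d/n$ is small. Clarté et al. (2023) analyze regularized and Bayesian classifiers. Li & Sur (2025) and Sterzinger (2026) derive corrections that calibrate on test data. Lyu et al. (2025) characterize the training and test logits of logistic regression and SVMs in Gaussian mixtures. These works treat specified estimators. Theorems 1, 2 and 4 optimize over all learners, and Theorem 3 covers a non-convex penalized objective. We know of no earlier threshold for simultaneous training and test calibration, or analysis of the sample cost of weighted MMCE.

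Our tools come from projection pursuit. Montanari & Zhou (2022) proved Wasserstein outer bounds on data-dependent projections of Gaussian samples, and the comparison inequality we use is of the type due to Gordon (1988). The iteration behind Lemma 2 is the first stage of the algorithm of Montanari & Zhou (2024), with a signal direction added. It descends from Bolthausen (2014) and Bayati & Montanari (2011). The shift of log odds in (2) is the usual effect of class weights; see Caplin et al. (2022).

## 6. Numerical Illustration

The following values are evaluations of our formulas, not simulations.

| $s$ | Bayes accuracy | Threshold $n/d$ | Best accuracy at the threshold | Same, with both MMCEs vanishing | $T_0$ at $n=d$ |
|---|---|---|---|---|---|
| 0.25 | 69.1% | 2.25 | 61.8% | 50% | 1.25 |
| 0.10 | 62.4% | 20.25 | 60.2% | 50% | 2.75 |
| 0.04 | 57.9% | 144 | 57.3% | 50% | 6.50 |

*Table 1. The obstruction can persist after the classification problem is nearly solved.*

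| Requirement besides test calibration | $n/d$ needed for efficiency $q\in(0,1)$, as $s\to0$ |
|---|---|
| None | $\frac{q}{1-q}\cdot\frac1s$ |
| Vanishing training MMCE | $\frac1{4(1-q)}\cdot\frac1{s^2}$ |
| Vanishing weighted training MMCE, best weight | $\frac{\pi\log2}{2}\cdot\frac q{1-q}\cdot\frac1s$ |

*Table 2. Each entry is asymptotically both necessary and sufficient.*

## 7. Conclusion

Calibration on the training set can be incompatible with calibration on test data, whatever the learning algorithm. In the two-class Gaussian model we located the boundary exactly. We also showed that a single weight on mistakes removes it, at a cost of about 8.9% more data for weak signals.

Our results concern logistic classifiers without an intercept, balanced classes and a mean of unknown direction. The impossibility regime requires $s<1$, and we make no claim about deep networks. Theorem 3 treats the full-batch objective. Theorem 4 constructs a learner, and does not show that gradient descent on the weighted objective finds it. The exact value of $q_1^*$ above the threshold at fixed $s$ remains open.

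## References

Bai, Y., Mei, S., Wang, H., and Xiong, C. Don't just blame over-parametrization for over-confidence: Theoretical analysis of calibration in binary classification. *ICML*, 2021.

Bayati, M. and Montanari, A. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.

Berthier, R., Montanari, A., and Nguyen, P.-M. State evolution for approximate message passing with non-separable functions. arXiv:1708.03950, 2017.

Bolthausen, E. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

Caplin, A., Martin, D., and Marx, P. Calibrating for class weights by modeling machine learning. arXiv:2205.04613, 2022.

Carrell, A. M., Mallinar, N., Lucas, J., and Nakkiran, P. The calibration generalization gap. arXiv:2210.01964, 2022.

Clarté, L., Loureiro, B., Krzakala, F., and Zdeborová, L. Theoretical characterization of uncertainty in high-dimensional linear classification. *Mach. Learn.: Sci. Technol.*, 2023.

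Gordon, Y. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

Guo, C., Pleiss, G., Sun, Y., and Weinberger, K. Q. On calibration of modern neural networks. *ICML*, 2017.

Kumar, A., Sarawagi, S., and Jain, U. Trainable calibration measures for neural networks from kernel mean embeddings. *ICML*, 2018.

Li, Y. and Sur, P. Optimal and provable calibration in high-dimensional binary classification: Angular calibration and Platt scaling. 2025.

Lyu, J., Zhou, K., and Zhong, Y. A statistical theory of overfitting for imbalanced classification. arXiv:2502.11323, 2025.

Montanari, A. and Zhou, K. Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks. arXiv:2206.06526, 2022.

Montanari, A. and Zhou, K. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970, 2024.

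Sterzinger, P. Proportional-limit asymptotics for Diaconis-Ylvisaker-penalised logistic regression with fitted intercept. arXiv:2609.09831, 2026.

Wald, Y., Feder, A., Greenfeld, D., and Shalit, U. On calibration and out-of-domain generalization. *NeurIPS*, 2021.

## Supplementary Material

Let $X$ be the matrix with rows $y_ix_i$, and let $\Pi=I_n-\frac1n\mathbf 1\mathbf 1^\top$. With a fresh $\zeta\sim N(0,I_d)$, put
$$A=\Pi X+n^{-1/2}\mathbf 1\zeta^\top.$$
The entries of $A$ are independent standard normals, and $A$ is independent of $\bar x$. A learner can compute $A$. The vector of training margins is
$$Xw=\alpha|\bar x|\mathbf 1+\Pi Aw.\tag{13}$$

### S1. Proof of Lemma 1

(i) We have $\bar x\sim N(0,(\frac sd+\frac1n)I_d)$, so $|\bar x|\to R$. Given the data and the learner's random seed, $\mu$ is Gaussian with mean $\frac{s}{s+d/n}\bar x$ and covariance at most $\frac sdI_d$. Hence $\langle w,\mu\rangle-\frac{s}{s+d/n}\langle w,\bar x\rangle$ has second moment at most $s/d$.

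(ii) We first prove a comparison inequality. Let $Z\in\mathbb R^{n\times m}$, $g\in\mathbb R^n$ and $g'\in\mathbb R^m$ have independent standard normal entries. For every 1-Lipschitz $f:\mathbb R^n\to\mathbb R$,
$$E\sup_{|v|=1}f(Zv)\le Ef(g)+\sqrt m.\tag{14}$$
By approximation, we may take $f$ smooth with bounded Hessian and let $v$ range over a finite set. For $u\in[0,1]$ and $B>0$, put $Y_v=\sqrt u\,Zv+\sqrt{1-u}\,g$ and
$$\Gamma(u)=\frac1BE\log\sum_v\exp\Big(B\big[f(Y_v)+\sqrt{1-u}\,\langle g',v\rangle\big]\Big).$$
Let $p_v$ be the associated softmax weights. Gaussian integration by parts gives
$$\Gamma'(u)=-\frac B2E\sum_{v,v'}p_vp_{v'}\big(1-\langle v,v'\rangle\big)\big(1-\langle\nabla f(Y_v),\nabla f(Y_{v'})\rangle\big)\le0.$$
The Hessian of $f$ does not appear, because the covariance of each $Y_v$ is constant in $u$. Letting $B\to\infty$ in $\Gamma(1)\le\Gamma(0)$ proves (14).

Now let $f(z)$ be the $W_2$ distance from the empirical law of the entries of $z$ to $N(0,1)$. This function is $n^{-1/2}$-Lipschitz, and $Ef(g)\to0$. Also $f(\Pi z)\le f(z)$, since centering a law cannot increase its distance to a centered law. By (13), it suffices to bound $f(Aw)$.

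Condition on $e$ and fix $\alpha$. Then $Aw=\alpha Ae+\sqrt{1-\alpha^2}\,Zv$. Here $v$ is a unit vector, and $Z$ is the restriction of $A$ to $e^\perp$, which is independent of $Ae$. Applying (14) conditionally on $Ae$ gives
$$E\sup_{\langle w,e\rangle=\alpha}f(Aw)\le Ef(g)+\sqrt{(1-\alpha^2)d/n}.$$
The supremum is $n^{-1/2}$-Lipschitz in $A$, so it concentrates around its mean. Finally, $\|A\|_{\rm op}/\sqrt n=O_P(1)$. A finite grid of angles $\arccos\alpha$ therefore makes the bound uniform in $\alpha$. $\square$

### S2. Proof of Lemma 2

Put $\sigma^2=Eh(G)^2/\kappa\in(0,1-\alpha^2]$. Choose a unit vector $e'\perp e$ as a function of $\bar x$, and let
$$w_0=\alpha e+\sqrt{1-\alpha^2-\sigma^2}\,e',\qquad g=Aw_0.$$
The entries of $g$ are independent $N(0,1-\sigma^2)$. The restriction $Z$ of $A$ to $\{e,e'\}^\perp$ is a standard Gaussian matrix independent of $g$.

Start from a vector $v^0$ of norm $\sigma$ in that subspace, chosen independently of $A$, and iterate
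$$\xi^j=g+Zv^j-h(\xi^{j-1}),\qquad v^{j+1}=\frac1\kappa\Big(\frac1nZ^\top h(\xi^j)-E[h'(G)]\,v^j\Big).$$
Here $h$ acts entrywise, and the term $h(\xi^{-1})$ is zero.

Conditionally on $g$, this is approximate message passing with matrix $Z/\sqrt n$ and Lipschitz nonlinearities $u\mapsto u/\kappa$ and $u\mapsto h(g+u)$. We apply the state evolution theorem (Berthier et al., 2017, Theorem 1 and Corollary 2). Its limit hypotheses hold by the law of large numbers for $g$, and its variances are positive because $\sigma>0$.

For this iteration the theorem states the following, in probability, for each fixed $j\ge1$. First, $|v^j|\to\sigma$. Second, the empirical law of the pairs $(\xi^{j-1}_i,\xi^j_i)$ converges in $W_2$ to a jointly Gaussian pair $(G,G_j)$ of standard normals with correlation $\chi_j$, where
$$\chi_1=1-\sigma^2,\qquad\chi_{j+1}=1-\sigma^2+\frac1\kappa E[h(G)h(G_j)].$$

Expand $h$ in Hermite polynomials and use $1-\chi^m\le m(1-\chi)$. This gives
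$$1-\chi_{j+1}=\frac{E(h(G)-h(G_j))^2}{2\kappa}\le\frac{Eh'(G)^2}\kappa\,(1-\chi_j).$$
Since $Eh'(G)^2<\kappa$, we have $\chi_j\to1$.

The vector $w_0+v^j$ has norm tending to one and inner product $\alpha$ with $e$. It satisfies
$$A(w_0+v^j)=\xi^j+h(\xi^{j-1}).$$
Let $j$ grow sufficiently slowly with $n$, and let $w$ be the normalization of $w_0+v^j$. The empirical law of $Aw$ then converges in $W_2$ to that of $G+h(G)$. This law is centered, so $\Pi Aw$ has the same limit. Equation (13) completes the proof. $\square$
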